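# On the Staircase between Local and Global Policies in Large Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a cooperative $N$-agent system gains when each agent may poll $k=N^{\alpha}$ agents per step, instead of observing only itself. We consider independent transitions coupled by a concave mean-field reward with a sharp optimum. Outside a countable set of exponents, the gap between the best polling policy and the best global policy is $[c(\alpha)-c(1)+o(1)]/\sqrt N$, where $c$ is a step function. Specifically, $c(\alpha)$ is the value of a Gaussian control problem with polynomial feedback. A monomial of degree $d_j$ in the noise of age $j$ is allowed exactly when $\sum_j d_j(1-(j+1)\alpha)_+<1$. In a model with two states and two actions, the limiting gap drops at $k=N^{1/2},N^{3/4},N^{5/6},\dots$ and is constant in between. The lower bound covers adaptive polling with unlimited memory and message length. Finally, we give an algorithm that attains the bound by exchanging counts.

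## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), many agents act to maximize a shared reward. When they interact through their empirical distribution, mean-field control (MFC) approximates the problem by a deterministic one. The resulting policies are in general *global*, since each agent needs the current distribution of the whole population. Collecting this distribution takes time, during which it changes.

Motivated by this latency, Mondal et al. (2022) studied *local* policies. Their agents replace the empirical distribution by its infinite-population forecast. For a small discount factor, this loses only $\mathcal O(1/\sqrt N)$, which is the size of the random fluctuation that the forecast ignores.

An agent that lacks the time to contact everybody may still be able to contact $k$ agents. How large must $k$ be to recover part of the $1/\sqrt N$ loss, and which part is recovered?

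One might expect $k\ll N$ to be useless. A sample of size $k$ has error $1/\sqrt k$, which hides a fluctuation of size $1/\sqrt N$. However, the reward depends on the average of $N$ decisions, and sampling errors can cancel in this average. The population can therefore respond to a fluctuation that none of its members can detect. In this article, we identify which responses are possible.

### 1.1 Our Contribution

For $k=\lceil N^\alpha\rceil$, we compute the exact $1/\sqrt N$ term of the optimal value (Theorem 1). At this scale, the population can implement precisely the polynomials in recent noise whose weighted degree is below one. For example, a response of degree $d$ to the current noise is possible when $\alpha>1-1/d$ and impossible when $\alpha<1-1/d$. Older noise has a smaller weight, because information about it can be relayed.

We then give a discounted model with infinitely many distinct steps (Theorem 2). The levels are the errors of best polynomial approximation of $|x|$ in Gaussian $L_1$ norm.

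Finally, Algorithm 1 converts a solution of the Gaussian problem into a polling policy with the same limiting cost (Theorem 3).

Our model is narrower than that of Mondal et al. (2022). The transitions do not depend on the mean field, the reward is concave with a sharp optimum, and the general theorem has a finite horizon. Within this class, we obtain matching constants in the upper and lower bounds.

### 1.2 Related Works

**Local Policies:** Approximation bounds for MFC appear in Gast and Gaujal (2011), Gu et al. (2021) and Motte and Pham (2022). Arabneydi and Aghdam (2017) and Mondal et al. (2022) bound the loss of local policies by $\mathcal O(1/\sqrt N)$. Jackson and Lacker (2023) obtain smaller gaps for smooth convex diffusion models. These results concern either no communication or full information.

**Sampling and Neighborhoods:** Lin et al. (2021) study policies that observe a graph neighborhood when the interactions are sparse. Anand et al. (2025) let each agent sample $k$ agents, in a model with an additional global agent, and prove a gap of $\tilde{\mathcal O}(1/\sqrt k)$. That bound does not resolve the scale $1/\sqrt N$. To our knowledge, no earlier work identifies the benefit of an intermediate $k$ at this scale.

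**Gaussian Corrections:** The closest work is Yan et al. (2024). For restless bandits with a unique fluid optimum, they use a Gaussian stochastic program to obtain a global policy with gap $\tilde{\mathcal O}(1/N)$. Our endpoint $\alpha=1$ is an analogue of their program, with a weaker remainder. Our contribution is the range $\alpha<1$. Palmer (2021) derives a Gaussian correction for a central planner with noisy observations.

**Borrowed Tools:** Unbiased estimation by products of independent samples is classical (Hoeffding, 1948). Lepski et al. (1999) and Cai and Low (2011) combine unbiased estimation with polynomial approximation of $|x|$. Our Lemma 5 is related to Fourier level bounds for Boolean functions (O'Donnell, 2014). The product in Lemma 3 comes from the martingale central limit theorem of McLeish (1974).

## 2 Model for Cooperative MARL

We consider $N$ agents with finite state space $\mathcal X$ and finite action space $\mathcal U$, at times $t\in\{0,\dots,H\}$. The initial states $x_0^i$ are independent with law $\mu_0$. Given the past, the next states $x_{t+1}^i\sim P(x_t^i,u_t^i)$ are drawn independently. Let $z_t^N$ be the empirical distribution of the pairs $(x_t^i,u_t^i)$. The value of a policy $\pi$ is
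$$v(\pi)\triangleq\mathbb E\sum_{t=0}^H R_t(z_t^N).$$
An individual reward $r(x,u,\mu,\nu)$ with discount factor $\gamma$ corresponds to $R_t(z)=\gamma^t\sum_{x,u}z(x,u)r(x,u,\mu,\nu)$, where $\mu,\nu$ are the state and action marginals of $z$.

A policy is **$k$-local** if it has the following form. Each agent keeps a record of everything it has observed and done. At time $t$, it polls at most $k$ agents, starting with itself, and then acts. Polling agent $j$ returns $x_t^j$ and the entire record of $j$ at the end of step $t-1$. Each poll may depend on earlier answers. The agents know the model, may use different rules, and may share randomness.

Let $v_k$ be the supremum of $v(\pi)$ over $k$-local policies. Thus $v_1$ is the optimal local value and $v_N$ is the optimal global value.

## 3 The Mean-Field Control (MFC) Framework

For $z\in\mathbb R^{\mathcal X\times\mathcal U}$, define
$$(Mz)(x)\triangleq\sum_u z(x,u),\qquad Tz\triangleq\sum_{x,u}z(x,u)P(x,u).$$
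A *flow* is a sequence of vectors $z_t\ge0$ with $Mz_0=\mu_0$ and $Mz_t=Tz_{t-1}$. The mean-field value $v_{\mathrm{MF}}$ is the maximum of $\sum_tR_t(z_t)$ over flows. Let $z^*$ be the maximizer, which is unique under the assumptions of Section 4. A pair $(x,u)$ is *unused* at time $t$ if $z_t^*(x,u)=0$.

**The Gaussian Problem:** For a distribution $p$ on $\mathcal X$, put $\mathrm{Cov}(p)\triangleq\mathrm{diag}(p)-pp^{\mathrm T}$. Let $G_0,\dots,G_H$ be independent centered Gaussian vectors with covariances
$$\Sigma_0\triangleq\mathrm{Cov}(\mu_0),\qquad \Sigma_t\triangleq\sum_{x,u}z_{t-1}^*(x,u)\,\mathrm{Cov}(P(x,u)).$$
They take values in $\mathcal G\triangleq\{g\in\mathbb R^{\mathcal X}:\sum_xg(x)=0\}$.

A *response* is a sequence of integrable functions $\zeta_t(G_0,\dots,G_t)\in\mathbb R^{\mathcal X\times\mathcal U}$ such that, with $\zeta_{-1}=0$,
$$M\zeta_t=T\zeta_{t-1}+G_t,\qquad \zeta_t(x,u)\ge0\ \text{ on unused pairs}.\tag{1}$$
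It models the fluctuation $\sqrt N(z_t^N-z_t^*)$. Its cost is
$$J(\zeta)\triangleq-\sum_{t=0}^H\mathbb E\,R_t'(z_t^*;\zeta_t),$$
where $R_t'$ is the one-sided directional derivative.

**Polynomial Responses:** Fix $\alpha\in(0,1]$ and define
$$\omega_j\triangleq\big(1-(j+1)\alpha\big)_+ .$$
At time $t$, the noise $G_s$ has weight $\omega_{t-s}$. We call it *settled* if this weight is zero and *fresh* otherwise. Fix linear coordinates on $\mathcal G$. A monomial of total degree $d_s$ in the coordinates of each $G_s$ has weight $\sum_sd_s\omega_{t-s}$.

A response is **$\alpha$-admissible** if the following hold for every $t$.

1. The function $\zeta_t$ is a linear combination of monomials of weight less than $1$ in the fresh noises. The coefficients may be arbitrary integrable functions of the settled noises.
2. On unused pairs, $\zeta_t$ depends only on the settled noises.

We define
$$c(\alpha)\triangleq\inf\{J(\zeta):\zeta\text{ is }\alpha\text{-admissible}\}.$$
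For $\alpha=1$, all noises are settled and every response is admissible.

We call $\alpha\in(0,1)$ *critical* if $(j+1)\alpha=1$ for some $j\le H$, or if $\sum_{j\le H}d_j\omega_j=1$ for some integers $d_j\ge0$. Critical exponents are rational. The admissible class grows with $\alpha$, and it is unchanged near any non-critical $\alpha<1$. Hence $c$ is a non-increasing step function.

## 4 Main Result

We need three assumptions. Throughout, $|\cdot|$ denotes the $L_1$ norm of a vector.

**Assumption 1.** *All entries of $\mu_0$ and of each $P(x,u)$ are positive.*

This makes every $\Sigma_t$ non-degenerate on $\mathcal G$.

**Assumption 2.** *Each $R_t$ is the restriction of a finite concave function on $\mathbb R^{\mathcal X\times\mathcal U}$.*

In particular, $R_t$ is Lipschitz on the simplex. The interesting rewards have kinks at $z_t^*$, such as penalties for missing a target or exceeding a budget.

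**Assumption 3.** *There is $\kappa>0$ such that every flow $z$ satisfies*
$$\sum_tR_t(z_t)\le v_{\mathrm{MF}}-\kappa\sum_t|z_t-z_t^*|.$$

For piecewise linear concave rewards, Assumption 3 is equivalent to uniqueness of the optimal flow. Yan et al. (2024) also assume uniqueness.

The main result is as follows. Its proof is given in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\alpha\in(0,1]$ be non-critical, and let $k=\lceil N^\alpha\rceil$. Then*
$$\lim_{N\to\infty}\sqrt N\,(v_{\mathrm{MF}}-v_k)=c(\alpha),\qquad\text{and hence}\qquad\lim_{N\to\infty}\sqrt N\,(v_N-v_k)=c(\alpha)-c(1).$$

Theorem 1 shows that the benefit of polling arrives in jumps. Within a step, multiplying $k$ by a power of $N$ gains only $o(1/\sqrt N)$. If the unrestricted Gaussian problem has an optimal affine response, every $\alpha>0$ closes the gap to this order.

Since $v_k$ is monotone in $k$, the theorem also bounds the remaining cases. At a critical $\alpha$, the limit points of $\sqrt N(v_{\mathrm{MF}}-v_k)$ lie between $c(\alpha+)$ and $c(\alpha-)$. For $k=1$, they are at least $c(0+)$.

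## 5 The Staircase in a Special Case

Let $\mathcal X=\{-1,1\}$ and $\mathcal U=\{0,1\}$, and let $\mu_0$ be uniform. One may think of generators whose output is below or above forecast, with action $1$ providing reserve. The reserve should cover a base level plus the absolute imbalance. We take
$$r(x,u,\mu,\nu)=-\frac{3-x}{2}\,u-2\Big(\frac14+|\mu(1)-\mu(-1)|-\nu(1)\Big)_+ .\tag{2}$$
For a standard normal variable $Z$, define
$$\mathcal E_d\triangleq\min_{\deg p\le d}\mathbb E\big||Z|-p(Z)\big|.$$
For example, $\mathcal E_0\approx0.473$. Put $\alpha_0\triangleq0$ and $\alpha_n\triangleq1-\frac1{2n}$ for $n\ge1$. The next theorem is proved in Appendix B.

**Theorem 2.**

*(a) Suppose the states are redrawn uniformly at every step, and the value is the infinite $\gamma$-discounted sum of the average reward (2). If $\alpha_n<\alpha<\alpha_{n+1}$ and $k=\lceil N^\alpha\rceil$, then*
$$\lim_{N\to\infty}\sqrt N\,(v_N-v_k)=\frac{\mathcal E_{2n}}{1-\gamma}.$$
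*Moreover, $\mathcal E_0>\mathcal E_2>\mathcal E_4>\cdots$ and $\mathcal E_d=\Theta(1/d)$.*

*(b) Suppose instead that each agent keeps its state with probability $(1+\sigma)/2$, where $0<\sigma<1$. Let the reward be $-u$ at times $t<H$ and (2) at time $H$. Then $c(\alpha)-c(1)=\mathcal E_0$ for $\alpha<\frac1{2H+2}$, and $c(\alpha)-c(1)<\mathcal E_0$ for $\alpha>\frac1{2H+2}$.*

In part (a), polling $N^{0.49}$ agents gives the same limiting gap as polling $N^{0.01}$ agents, while $N^{0.51}$ gives a smaller one. The limiting gap has order $1-\alpha$ as $\alpha\to1$, so no exponent below $1$ closes it. Part (b) shows the effect of relaying. When the states persist, the first step moves from $N^{1/2}$ to $N^{1/(2H+2)}$.

## 6 Roadmap of the Proof

The two bounds in Theorem 1 rest on the following observations.

- A decision can depend on at most $k^{j+1}$ transitions of age $j$. A relay tree achieves this number up to a constant.
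- These transitions give an unbiased estimate of the normalized noise with variance $\mathcal O(N^{\omega_j})$. A monomial of weight $\omega$ thus has an unbiased estimate with variance $\mathcal O(N^\omega)$. If $\omega<1$, averaging over nearly $N$ small teams removes the error.
- For the lower bound, we perturb the transition law at each time by $\mathcal O(1/\sqrt N)$. The mean of any decision is a polynomial in the perturbation, and its terms of weight $\omega$ are at most about $N^{-\omega/2}$. Terms with $\omega>1$ vanish at scale $1/\sqrt N$.
- Taylor coefficients in the perturbation correspond to Hermite coefficients in the noise. The conditional mean of the fluctuation is therefore admissible in the limit. By concavity, any further randomness cannot help.
- A near-optimal policy may still make large deviations on rare events, which changes the noise covariance. We remove these events by inspecting a polylogarithmic sample of agents. This preserves the exponents in the first step.

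## 7 Algorithm to Obtain a Near-Optimal $k$-Local Policy

Define $(\Pi_t\mu)(x,u)\triangleq\mu(x)\,z_t^*(x,u)/(Mz_t^*)(x)$. This applies the optimal mean-field action frequencies to $\mu$. Every response can be written as
$$\zeta_t=\Pi_t(T\zeta_{t-1}+G_t)+w_t,\tag{3}$$
where $w_t\triangleq\zeta_t-\Pi_tM\zeta_t$ is its *correction*. For an admissible response,
$$w_t=\sum_\beta a_{t,\beta}(G^{\mathrm S})\,G^\beta .\tag{4}$$
Here $G^{\mathrm S}$ collects the settled noises, and $G^\beta$ runs over the fresh monomials of weight less than $1$. The coefficients satisfy
$$Ma_{t,\beta}=0,\qquad\text{and on unused pairs,}\quad a_{t,0}\ge0\ \text{ and }\ a_{t,\beta}=0\ \text{ for }\beta\ne0.\tag{5}$$
We call a correction satisfying (4) and (5) *regular* if its coefficients are bounded and continuous.

Let $D\ge1$ bound the degrees in (4), and let $\bar\omega<1$ be the largest weight. Choose $0<\eta<\min\{\alpha,1-\bar\omega\}$, and partition the agents into *teams* with sizes in $[N^\eta,3N^\eta]$.

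Put $b\triangleq\lfloor k/((H+1)(D+1))\rfloor$. A *level-$j$ block* is one of the $N_j\triangleq\lceil N/b^j\rceil$ consecutive intervals of $b^j$ agents, where the last interval may be shorter. Its first agent is its *leader*.

With $e_x$ denoting a unit vector, define the innovations
$$\xi_0^i\triangleq e_{x_0^i}-\mu_0,\qquad\xi_s^i\triangleq e_{x_s^i}-P(x_{s-1}^i,u_{s-1}^i),\qquad G_s^N\triangleq\frac1{\sqrt N}\sum_i\xi_s^i .$$
The algorithm maintains the following invariant. At time $t$, polling the leader of a level-$j$ block $B$, with $j\le t$, reveals $S_B\triangleq\sum_{i\in B}\xi_{t-j}^i$. For $j=0$, this holds by the definition of a poll.

**Algorithm 1: Execution of a regular correction at time $t$**

1. For each $j\le\min\{t,H-1\}$, the leader of each level-$(j+1)$ block polls the leaders of its level-$j$ sub-blocks. It stores the total of their sums for use at time $t+1$.
2. For each settled noise of age $j$, every agent polls all level-$j$ leaders and computes $G_{t-j}^N$.
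3. For each fresh noise of age $j$, each team forms $D$ estimates
$$\hat G_{t-j}=\frac{N_j}{b\sqrt N}\sum_{l=1}^bS_{B_l}.$$
The level-$j$ blocks $B_l$ are uniform, and independent across draws, estimates and teams. All members of a team poll the same leaders.
4. Team $A$ evaluates (4) to obtain $W_A$. It uses the exact settled noises, and takes the $l$-th factor of each monomial from the $l$-th estimate of the relevant noise.
5. The members of $A$ poll each other and obtain their state counts $n_A$. They set $y_A=\Pi_tn_A+|A|\,W_A/\sqrt N$. If this has a negative entry, they fall back to $y_A=\Pi_tn_A$.
6. The team randomly rounds $y_A$ to a nonnegative integer table $Y_A$. The table has mean $y_A$, row sums $n_A$, and entries within $1$ of those of $y_A$. Exactly $Y_A(x,u)$ members in state $x$ take action $u$.

For step 6, lay intervals of lengths $y_A(x,u)$ end to end, and count the points of a uniformly shifted copy of $\mathbb Z$ in each. When $\alpha=1$, steps 1–3 are replaced by polling everybody.

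**Theorem 3.** *Under the hypotheses of Theorem 1, for every $\epsilon>0$ there is a regular correction for which Algorithm 1 defines a policy $\pi$ that is $k$-local for large $N$ and satisfies*
$$\limsup_{N\to\infty}\sqrt N\,\big(v_{\mathrm{MF}}-v(\pi)\big)\le c(\alpha)+\epsilon.$$

The proof is given in Appendix H. The polls are non-adaptive. Each $S_B$ is determined by a table of transition counts, so replies of $\mathcal O(\log N)$ bits suffice.

## 8 Conclusions

We have characterized the value of polling between the local and global extremes. At scale $1/\sqrt N$, a budget of $N^\alpha$ polls acts as a bound on the weighted degree of the feedback. We have not determined the exact constant at general critical exponents or for bounded $k$. Mean-field dependent transitions also remain open. In that setting the environment itself carries information between agents, and our counting argument does not apply directly.

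## References

E. Anand, I. Karmarkar, and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*, 2025. arXiv:2412.00661.

J. Arabneydi and A. G. Aghdam. A certainty equivalence result in team-optimal control of mean-field coupled Markov chains. *IEEE CDC*, 2017. arXiv:2012.01020.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

N. Gast and B. Gaujal. A mean field approach for optimization in discrete time. *Discrete Event Dynamic Systems*, 21, 2011.

H. Gu, X. Guo, X. Wei, and R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

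J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv preprint, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 1974.

W. U. Mondal, V. Aggarwal, and S. V. Ukkusuri. On the near-optimality of local policies in large cooperative multi-agent reinforcement learning. *TMLR*, 2022. arXiv:2209.03491.

M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

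A. Z. Palmer. The role of information in high dimensional stochastic optimal control. arXiv:2105.05974, 2021.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

C. Yan, W. Wang, and L. Ying. Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003, 2024.

## A Proof of Theorem 1

We use five lemmas, which are proved in Appendices C–G. Constants $C$ do not depend on $N$ or on the policy. Estimates involving $\theta$ are uniform on compact sets.

Put $\zeta_t^N\triangleq\sqrt N(z_t^N-z_t^*)$. Under any policy, $\zeta^N$ satisfies (1) with $G^N$ in place of $G$. Given the past, the vectors $\xi_s^i$ are independent, centered and bounded. Hence, for every fixed set $B$ of agents and every $q\ge2$,
$$\Big\|\sum_{i\in B}\xi_s^i\Big\|_{L_q}\le C_q\sqrt{|B|}.\tag{6}$$
In particular, all moments of $G^N$ are bounded.

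### A.1 Large Population Lemmas

**Lemma 1.** *Every policy satisfies $\kappa\sum_t\mathbb E|\zeta_t^N|\le\sqrt N(v_{\mathrm{MF}}-v(\pi))+C$.*

**Lemma 2.** *There are convex, positively homogeneous functions $\ell_t:\mathbb R^{\mathcal X\times\mathcal U}\to[0,\infty)$ with the following property. If integrable vectors $\zeta_t$ are nonnegative on unused pairs and $\mathbb E[M\zeta_t-T\zeta_{t-1}]=0$ for all $t$, then*
$$-\sum_t\mathbb E\,R_t'(z_t^*;\zeta_t)=\sum_t\mathbb E\,\ell_t(\zeta_t).$$

Let $\iota\triangleq\sqrt{-1}$. For $\theta,g\in\mathcal G^{t+1}$, define
$$L_t(\theta)\triangleq\prod_{s\le t}\prod_{i=1}^N\Big(1+\frac{\iota\langle\theta_s,\xi_s^i\rangle}{\sqrt N}\Big),\qquad F_t(\theta,g)\triangleq\exp\sum_{s\le t}\Big(\iota\langle\theta_s,g_s\rangle+\tfrac12\theta_s^{\mathrm T}\Sigma_s\theta_s\Big).$$

**Lemma 3.** *The sequence $L_t(\theta)$ is a martingale with mean $1$, and $|L_t(\theta)|\le C$. Outside an event of probability $\mathcal O(N^{-2})$,*
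$$|L_t(\theta)-F_t(\theta,G^N)|\le C\Big(N^{-1/4}+\sum_{s<t}|z_s^N-z_s^*|\Big).$$
*If $z^N\to z^*$ in probability, then $G^N\to G$ in distribution.*

### A.2 Locality Lemmas

In this subsection, we consider deterministic $k$-local policies with $\sup_N\mathbb E|\zeta_t^N|<\infty$ for all $t$.

Sample $n\triangleq\lceil(\log N)^{2H+3}\rceil$ agents uniformly with replacement, independently of the system. Let $\hat z_s$ be their empirical state-action distribution at time $s$. Define $\delta_s\triangleq(\log N)^{s-H-1}$ and
$$\chi_t\triangleq\mathbf 1\{|\hat z_s-z_s^*|\le\delta_s\text{ for all }s\le t\},\qquad\bar\zeta_t\triangleq\chi_t\zeta_t^N,\qquad\Psi_t^N(\theta)\triangleq\mathbb E[\bar\zeta_tL_t(\theta)].$$
This sample is used only in the analysis.

**Lemma 4.** *For $s\le t$, we have $\mathbb E\big[|\bar\zeta_t|\,|z_s^N-z_s^*|\big]\to0$. Moreover, $\mathbb E|M\bar\zeta_t-T\bar\zeta_{t-1}-G_t^N|\to0$.*

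We give $\theta_s$ the same weight as $G_s$, and split $\theta=(\theta^{\mathrm F},\theta^{\mathrm S})$ into its fresh and settled parts.

**Lemma 5.** *Let $\alpha$ be non-critical.*

*(a) Up to $o(1)$, the function $\Psi_t^N$ is a polynomial in $\theta$ whose monomials all have weight less than $1$.*

*(b) On unused pairs, $\Psi_t^N(\theta^{\mathrm F},\theta^{\mathrm S})=\Psi_t^N(0,\theta^{\mathrm S})+o(1)$.*

### A.3 Proof of the Theorem

Theorem 3 gives $\limsup\sqrt N(v_{\mathrm{MF}}-v_k)\le c(\alpha)$. This is finite, since (3) with $w=0$ gives an admissible response. Let $c_*$ be the corresponding limit inferior. We must show that $c_*\ge c(\alpha)$.

Choose a subsequence and $k$-local policies with $\sqrt N(v_{\mathrm{MF}}-v(\pi))\to c_*$. By fixing their random seeds, we may take them to be deterministic. Lemma 1 bounds $\mathbb E|\zeta_t^N|$, so Section A.2 applies and $G^N\to G$ in distribution.

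Concavity gives $R_t(z_t^N)\le R_t(z_t^*)+R_t'(z_t^*;\zeta_t^N)/\sqrt N$. By Lemma 2 and $\ell_t\ge0$,
$$\sum_t\mathbb E\,\ell_t(\bar\zeta_t)\le\sum_t\mathbb E\,\ell_t(\zeta_t^N)\le c_*+o(1).\tag{7}$$

**Step 1: Passing to the limit.** Define vector measures on $\mathcal G^{t+1}$ by
$$m_t^N(\cdot)\triangleq\mathbb E\big[\bar\zeta_t\,\mathbf 1\{(G_0^N,\dots,G_t^N)\in\cdot\}\big].$$
Their total variations are bounded. Along a further subsequence, they converge to finite measures $m_t$ against all continuous functions vanishing at infinity. Put $\Psi_t(\theta)\triangleq\int F_t(\theta,g)\,m_t(dg)$, which is continuous in $\theta$.

Lemmas 3 and 4, together with $|\bar\zeta_t|\le2\sqrt N$, give
$$\Psi_t^N(\theta)-\int F_t(\theta,g)\,m_t^N(dg)\to0.$$
For a smooth compactly supported $\phi$, the function $g\mapsto\int\phi(\theta)F_t(\theta,g)\,d\theta$ is continuous and vanishes at infinity. Thus $\int\phi\,\Psi_t^N\to\int\phi\,\Psi_t$. We deduce three properties.

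First,
$$M\Psi_t=T\Psi_{t-1}+\iota\Sigma_t\theta_t.\tag{8}$$
To see this, multiply the second expression in Lemma 4 by $L_t$ and take expectations. The martingale property gives $\mathbb E[\bar\zeta_{t-1}L_t]=\Psi_{t-1}^N$. Lemma 3 and (6) give $\mathbb E[G_t^NL_t]\to\mathbb E[G_tF_t(\theta,G)]=\iota\Sigma_t\theta_t$.

Second, let $\mathcal Q$ be the finite-dimensional space spanned by the monomials in $\theta^{\mathrm F}$ of weight less than $1$. By Lemma 5(a), the integral of $\Psi_t$ against a test function of $\theta^{\mathrm S}$ is a weak limit of elements of $\mathcal Q$, so it lies in $\mathcal Q$. Letting the test function approach a point mass, we get $\Psi_t(\cdot,\theta^{\mathrm S})\in\mathcal Q$ for every $\theta^{\mathrm S}$.

Third, Lemma 5(b) shows that $\Psi_t$ does not depend on $\theta^{\mathrm F}$ on unused pairs.

**Step 2: Constructing a response.** The measures $m_t$ may be singular, so we smooth them. Fix $\rho\in(0,1)$ and let $\Sigma\triangleq\mathrm{diag}(\Sigma_0,\dots,\Sigma_t)$. Let $\Gamma(g',\cdot)$ be the density of $\mathcal N(\rho g',(1-\rho^2)\Sigma)$ with respect to $\mathcal N(0,\Sigma)$. Define
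$$p_t(g)\triangleq\frac1\rho\int\Gamma(g',g)\,m_t(dg').$$
Since $\mathbb E\,\Gamma(g',G)=1$, the vector $p_t(G)$ is integrable.

Consider the transform $\mathcal Sf(\theta)\triangleq\mathbb E[f(G)F_t(\theta,G)]$. It is injective on integrable functions, by uniqueness of Fourier transforms. A Gaussian integral gives $\mathbb E[\Gamma(g',G)F_t(\theta,G)]=F_t(\rho\theta,g')$. Therefore
$$\mathcal Sp_t(\theta)=\rho^{-1}\Psi_t(\rho\theta).$$
Now (8) and injectivity give $Mp_t=Tp_{t-1}+G_t$. On unused pairs, $m_t$ is a nonnegative measure, so $p_t\ge0$. Hence $p$ is a response.

**Step 3: Admissibility.** Choose coordinates in which each $G_s$ is standard normal, and dual coordinates for $\theta_s$. This does not change any weights. By Step 1,
$$\mathcal Sp_t(\theta)=\sum_\beta h_\beta(\theta^{\mathrm S})\,(\iota\theta^{\mathrm F})^\beta,$$
where every $\beta$ has weight less than $1$.

By interpolation, $h_\beta$ is a finite linear combination of the functions $\mathcal Sp_t(\theta^{\mathrm F},\cdot)$ at fixed points $\theta^{\mathrm F}$. Integrating out the fresh noises shows that each of these functions is the transform of an integrable function of $G^{\mathrm S}$. Thus $h_\beta=\mathcal Sf_\beta$ for some integrable $f_\beta(G^{\mathrm S})$.

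The Hermite polynomial $\mathrm{He}_\beta$ has transform $(\iota\theta^{\mathrm F})^\beta$, and it contains only monomials dividing $G^\beta$. By injectivity, $p_t=\sum_\beta f_\beta\,\mathrm{He}_\beta$. Taking real parts gives the first admissibility condition. On unused pairs only $\beta=0$ occurs, which gives the second.

**Step 4: The cost.** For fixed $g$, the function $\Gamma(\cdot,g)$ is continuous and vanishes at infinity. Hence $\rho\,p_t(g)=\lim\mathbb E[\bar\zeta_t\Gamma(G^N,g)]$. Jensen's inequality and homogeneity give
$$\rho\,\ell_t(p_t(g))\le\liminf\mathbb E\big[\ell_t(\bar\zeta_t)\Gamma(G^N,g)\big].$$
Integrate over $g\sim\mathcal N(0,\Sigma)$, apply Fatou's lemma, and sum over $t$. By Lemma 2 and (7),
$$\rho\,c(\alpha)\le\rho\,J(p)\le c_*.$$
Letting $\rho\uparrow1$ completes the proof. ∎

## B Proof of Theorem 2

We first treat the finite-horizon model of part (b), including $H=0$. Every flow has uniform state marginals. At time $H$, put $a=z(1,1)$ and $a'=z(-1,1)$. The mean-field reward is
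$$-a-2a'-2\big(\tfrac14-a-a'\big)_+=-\tfrac14-a'-\big|\tfrac14-a-a'\big|.$$
Its unique maximizer is $a=1/4$, $a'=0$. At earlier times, action $0$ is uniquely optimal. The rewards are concave and piecewise linear, so Assumptions 1–3 hold.

Put $Z_s\triangleq G_s(1)-G_s(-1)$. The imbalance fluctuation at time $H$ is $Z=\sum_s\sigma^{H-s}Z_s$, which is standard normal. Earlier actions do not affect it, so their optimal cost is zero. With $p=\zeta_H(1,1)+\zeta_H(-1,1)$, the cost at time $H$ is
$$\mathbb E\Big[|Z|+\big||Z|-p\big|+\zeta_H(-1,1)\Big].$$
It is optimal to take $\zeta_H(-1,1)=0$. Consequently,
$$c(\alpha)-c(1)=\inf_p\mathbb E\big||Z|-p\big|,\tag{9}$$
where $p$ ranges over the scalar functions satisfying the first admissibility condition.

**The limit in part (a).** The current states are independent of the past. Conditionally on the past, a $k$-local policy therefore acts as a $k$-local policy for $H=0$. Conversely, a policy for $H=0$ can be repeated. Thus $v_k$ equals its one-step value divided by $1-\gamma$.

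For $1-\frac1d<\alpha<1-\frac1{d+1}$, the right side of (9) is $\mathcal E_d$. Replacing $p$ by its even part shows that $\mathcal E_{2n+1}=\mathcal E_{2n}$. Theorem 1 gives the stated limit at non-critical exponents. Monotonicity in $k$ gives it at the critical exponent inside $(\alpha_n,\alpha_{n+1})$.

**Strict decrease.** Suppose $\mathcal E_{2n}=\mathcal E_{2n+2}$, and let $p$ be an even minimizer of degree at most $2n$. The function $|x|-p(x)$ has finitely many zeros. First-order optimality therefore gives
$$\mathbb E\big[\operatorname{sgn}(|Z|-p(Z))\,q(Z)\big]=0\qquad\text{whenever }\deg q\le2n+2.$$
The polynomial $x-p(x)$ has at most $n+2$ nonzero coefficients. By Descartes' rule of signs, it changes sign at no more than $n+1$ positive points $x_l$. One of the polynomials $q=\pm\prod_l(x^2-x_l^2)$ has the same sign as $|x|-p(x)$ almost everywhere. This is a contradiction.

**The upper bound on $\mathcal E_d$.** Let $\psi$ be an even Schwartz function with integral $1$ whose Fourier transform is supported in $[-1,1]$. Let $f$ be the convolution of $|x|$ with $\lambda\psi(\lambda x)$. By scaling, $\int\big|f(x)-|x|\big|\,dx=C\lambda^{-2}$.

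Since $f''(x)=2\lambda\psi(\lambda x)$, we have $\sup|f^{(d+1)}|\le C\lambda^d$ for $d\ge1$. The Taylor polynomial of $f$ of degree $d$ thus has Gaussian $L_1$ error at most
$$C\lambda^d\,\frac{\mathbb E|Z|^{d+1}}{(d+1)!}\le\frac C\lambda\Big(\frac{e\lambda}{\sqrt{d+1}}\Big)^{d+1}.$$
Taking $\lambda=\sqrt d/4$ gives $\mathcal E_d\le C/d$.

**The lower bound on $\mathcal E_d$.** A minimizer $p$ has Gaussian norm $\|p\|_1\le2$. Gaussian hypercontractivity states that $\|p\|_4\le3^{d/2}\|p\|_2$ (O'Donnell, 2014). Hölder's inequality then gives $\|p\|_2\le3^d\|p\|_1$. Expanding $p$ in Hermite polynomials, we obtain
$$|\mathbb E[p(Z)\cos\lambda Z]|\le\|p\|_2\,e^{-\lambda^2/2}\Big(\sum_{j\le d}\frac{\lambda^{2j}}{j!}\Big)^{1/2}\le2\,(3\sqrt2)^de^{-\lambda^2/4}.$$
For $\lambda^2=8d$, this is exponentially small in $d$. Two integrations by parts give $\mathbb E[|Z|\cos\lambda Z]=-(\sqrt{2/\pi}+o(1))\lambda^{-2}$. Hence
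$$\mathcal E_d\ge\big|\mathbb E[(|Z|-p(Z))\cos\lambda Z]\big|=\Omega(1/d).$$

**Part (b).** If $\alpha<\frac1{2H+2}$, all noises are fresh and all quadratic monomials have weight greater than $1$. Thus $p$ in (9) is affine. By the symmetry $G\mapsto-G$, a constant is optimal, and the value is $\mathcal E_0$.

If $\alpha>\frac1{2H+2}$, then $Z_0^2$ is allowed. Let $m$ be the median of $|Z|$, which is the optimal constant. Since $\mathbb E[Z_0^2\mid Z]=\sigma^{2H}Z^2+1-\sigma^{2H}$,
$$\frac{d}{d\epsilon}\,\mathbb E\big||Z|-m-\epsilon Z_0^2\big|\,\Big|_{\epsilon=0}=-\sigma^{2H}\,\mathbb E\big[\operatorname{sgn}(|Z|-m)\,Z^2\big]<0.$$
Therefore (9) is strictly smaller than $\mathcal E_0$. ∎

## C Proof of Lemma 1

Fix a trajectory. Let $\tilde z$ be the flow from $\mu_0$ that uses the same conditional action frequencies as $z^N$, with an arbitrary choice at empty states. Since $T$ does not increase the $L_1$ norm,
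$$|z_t^N-\tilde z_t|=|Mz_t^N-M\tilde z_t|\le|z_{t-1}^N-\tilde z_{t-1}|+|G_t^N|/\sqrt N .$$
By (6), $\mathbb E|z_t^N-\tilde z_t|\le C/\sqrt N$. Apply Assumption 3 to $\tilde z$, use the Lipschitz continuity of $R_t$, and take expectations. ∎

## D Proof of Lemma 2

A feasible program with a finite concave objective, affine constraints and a finite optimum has Lagrange multipliers (Rockafellar, 1970, Theorem 28.2). Thus there are $V_t\in\mathbb R^{\mathcal X}$, with $V_{H+1}=0$, such that $z_t^*$ maximizes
$$R_t(z)-\langle V_t,Mz\rangle+\langle V_{t+1},Tz\rangle$$
over $z\ge0$. The function
$$\tilde\ell_t(y)\triangleq-R_t'(z_t^*;y)+\langle V_t,My\rangle-\langle V_{t+1},Ty\rangle$$
is convex and positively homogeneous. By optimality, it is nonnegative whenever $y\ge0$ on unused pairs.

Set $\ell_t\triangleq\max\{\tilde\ell_t,0\}$, so that $\ell_t(\zeta_t)=\tilde\ell_t(\zeta_t)$. The linear terms sum to $\sum_t\langle V_t,M\zeta_t-T\zeta_{t-1}\rangle$, which has mean zero. ∎

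## E Proof of Lemma 3

Given the past, the factors at time $s$ are independent with mean $1$. This proves the martingale property.

For small real $a$, we have $\log(1+\iota a)=\iota a+a^2/2+\mathcal O(|a|^3)$. Hence
$$L_t(\theta)=\exp\Big(\sum_{s\le t}\Big[\iota\langle\theta_s,G_s^N\rangle+\frac1{2N}\sum_i\langle\theta_s,\xi_s^i\rangle^2\Big]+\mathcal O(N^{-1/2})\Big),$$
which is bounded.

The conditional mean of $N^{-1}\sum_i\langle\theta_s,\xi_s^i\rangle^2$ is within $C|z_{s-1}^N-z_{s-1}^*|$ of $\theta_s^{\mathrm T}\Sigma_s\theta_s$, and equals it for $s=0$. By Hoeffding's inequality, the deviation from this mean exceeds $N^{-1/4}$ with probability $\mathcal O(N^{-2})$. This proves the stated estimate.

If $z^N\to z^*$ in probability, it follows that $\mathbb E F_H(\theta,G^N)\to1$. This is convergence of the characteristic function of $G^N$ to that of $G$. ∎

## F Proof of Lemma 4

Let $\mathcal B$ be the event that $|\hat z_s-z_s^N|>\delta_0/2$ for some $s$. By Chebyshev's inequality, its probability given the entire trajectory is at most $C/(n\delta_0^2)\le C/\log N$. In particular, $\mathbb E[|\zeta_t^N|\mathbf 1_{\mathcal B}]\to0$ for every $t$.

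Outside $\mathcal B$, the equality $\chi_t=1$ implies $|z_s^N-z_s^*|\le2\delta_s$ for all $s\le t$. Since $\delta_s\to0$, the first claim follows.

For the second claim, put $\chi_{-1}=1$ and write
$$M\bar\zeta_t-T\bar\zeta_{t-1}-G_t^N=-(\chi_{t-1}-\chi_t)\,T\zeta_{t-1}^N-(1-\chi_t)\,G_t^N .$$
The first term is zero for $t=0$. For $t\ge1$, suppose that $\mathcal B$ fails and $\chi_{t-1}-\chi_t=1$. Then $|\zeta_{t-1}^N|\le2\delta_{t-1}\sqrt N$ and $|\zeta_t^N|\ge\delta_t\sqrt N/2$. Thus $|\zeta_{t-1}^N|\le4|\zeta_t^N|/\log N$, and the first term tends to zero in $L_1$.

By Markov's inequality,
$$\mathbb P(\chi_t=0)\le\mathbb P(\mathcal B)+\frac{C}{\delta_0\sqrt N}\to0.$$
The second term then tends to zero by (6) and the Cauchy–Schwarz inequality. ∎

## G Proof of Lemma 5

If no noise is fresh, both claims are immediate. Otherwise, condition on the $n$ sampled agents. We have
$$\bar\zeta_t(x,u)=\frac1{\sqrt N}\sum_{i=1}^Nf_i,\qquad f_i\triangleq\chi_t\big(\mathbf 1\{(x_t^i,u_t^i)=(x,u)\}-z_t^*(x,u)\big).\tag{10}$$
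We estimate $\mathbb E[f_iL_t(\theta)]$ uniformly in $i$ and in the sample.

**Step 1: A decision tree for $f_i$.** The record and action of an agent at time $t$ can be computed recursively. For each agent $j$ that it polls, first compute the record and action of $j$ at time $t-1$, and then read $x_t^j$. This reads at most $k^{t-s+1}$ states of time $s$.

Run this procedure for agent $i$ and for the sampled agents, without reading any variable twice. We obtain a decision tree for $f_i$ that reads at most $\min\{N,K_s\}$ states of time $s$, where
$$K_s\triangleq(n+1)\,k^{t-s+1}.$$
Whenever the tree reads $x_s^j$ with $s\ge1$, the earlier answers already determine $(x_{s-1}^j,u_{s-1}^j)$.

**Step 2: Removing the unread variables.** Consider any complex transition kernels whose rows sum to $1$, with the initial law treated as one more row. The mass of a trajectory is a product with one factor for each $x_s^j$.

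Fix a node of the tree. Among trajectories reaching that node, the factors of the variables already read are constant, by Step 1. Sum over the unread variables backwards in time. Each sum equals $1$. The mass of the node is therefore the product of the factors of the read variables.

For the true kernels, this shows that each newly read innovation is centered given the earlier answers. Next, apply it to the kernels
$$P(x,u)(y)\Big(1+\frac{\iota\langle\theta_s,e_y-P(x,u)\rangle}{\sqrt N}\Big),$$
with $\mu_0$ in place of $P(x,u)$ at time $0$. We obtain
$$\mathbb E[f_iL_t(\theta)]=\mathbb E[f_i\Lambda(\theta)],\qquad\Lambda(\theta)\triangleq\prod_{(s,j)\text{ read}}\Big(1+\frac{\iota\langle\theta_s,\xi_s^j\rangle}{\sqrt N}\Big).$$

**Step 3: Proof of (a).** Multiply each fresh $\theta_s$ by a complex scalar $\tau_s$, and let $h(\tau)$ be the resulting value of $\mathbb E[f_i\Lambda]$. This is a polynomial in $\tau$.

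Suppose $|\tau_s|\le\sqrt{N/K_s}$. Given the earlier answers, the mean squared modulus of a new factor is at most $1+C/K_s$ at a fresh time, and at most $1+C/N$ at a settled time. Dividing the running squared modulus by the running product of these bounds gives a supermartingale. By Step 1, the product of the bounds is at most a constant. Hence $\mathbb E|\Lambda|^2\le C$, and $|h|\le C$ on this polydisc.

For fresh $s$, we have $K_s/N=N^{-\omega_{t-s}+o(1)}$. Write $\mathrm{wt}(d)\triangleq\sum_sd_s\omega_{t-s}$. Cauchy's estimate bounds the coefficient of $\tau^d$ by
$$C\prod_{s\text{ fresh}}(K_s/N)^{d_s/2}\le C\,N^{-(1-o(1))\,\mathrm{wt}(d)/2},$$
uniformly in $d$.

Since $\alpha$ is non-critical, there is $\epsilon>0$ such that $\mathrm{wt}(d)\ge1$ implies $\mathrm{wt}(d)\ge1+\epsilon$. All fresh weights are positive, so summing geometric series shows that these coefficients total $o(N^{-1/2})$.

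Each remaining coefficient is a polynomial in $\theta$, homogeneous of degree $d_s$ in each fresh $\theta_s$, with $\mathrm{wt}(d)<1$. Set every $\tau_s=1$, substitute into (10), and average over the sample. This proves (a).

**Step 4: Proof of (b).** On an unused pair, $f_i\ge0$. Factor $\Lambda=\Lambda^{\mathrm F}\Lambda^{\mathrm S}$ into its fresh and settled parts. Both are bounded for real $\theta$.

For some $\epsilon>0$ and all large $N$, the tree reads at most $N^{1-4\epsilon}$ fresh variables. By Azuma's inequality, the sum of $\langle\theta_s,\xi_s^j\rangle$ over these variables has absolute value at most $N^{1/2-\epsilon}$, except with probability $o(1/N)$. When this bound holds, the logarithmic expansion in Appendix E gives $|\Lambda^{\mathrm F}-1|\le CN^{-\epsilon}$. Therefore
$$\big|\mathbb E[f_i\Lambda]-\mathbb E[f_i\Lambda^{\mathrm S}]\big|\le CN^{-\epsilon}\,\mathbb E f_i+o(1/N).$$
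By (10), the difference in (b) is at most $CN^{-\epsilon}\,\mathbb E|\zeta_t^N|+o(1)$, which tends to zero. ∎

## H Proof of Theorem 3

**Choice of the correction.** Take an admissible response of cost at most $c(\alpha)+\epsilon/2$. Approximate each coefficient in (4) in $L_1$ by a bounded continuous function. Then project its values onto the closed convex cone specified by (5).

The settled and fresh noises are independent, so this changes $w_t$ arbitrarily little in $L_1$. The recursion (3) is linear and $R_t'(z_t^*;\cdot)$ is Lipschitz. We thus obtain a regular correction whose response $\zeta$ satisfies $J(\zeta)\le c(\alpha)+\epsilon$. Each $\zeta_t(\cdot)$ is continuous and has polynomial growth. Constants below may depend on this correction.

**Number of polls.** For $\alpha=1$, there is nothing to check. For non-critical $\alpha<1$, a settled age $j$ satisfies $(j+1)\alpha>1$, so $N_j\le b$ for large $N$. Step 1 uses at most $Hb$ polls, and steps 2–3 use at most $(H+1)Db$. Step 5 uses at most $b$, since $\eta<\alpha$. The total is at most $k$.

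**Moments of the estimates.** Let $\mathcal F_t$ be generated by the states up to time $t$ and all random choices made before time $t$. Given $\mathcal F_t$, the estimates in step 3 are independent, and $\hat G_{t-j}$ has mean $G_{t-j}^N$.

For a fresh age $j$, we have $N_j\le2N/b^j$. The conditional Marcinkiewicz–Zygmund inequality and (6) give
$$\|\hat G_{t-j}-G_{t-j}^N\|_{L_q}\le C_q\,\frac{N_j}{b\sqrt N}\,\sqrt b\;b^{j/2}\le C_qN^{\omega_j/2}.$$
The factors of each monomial come from distinct estimates. Hence, by independence and Hölder's inequality,
$$\mathbb E[W_A\mid\mathcal F_t]=w_t(G^N),\qquad\|W_A\|_{L_q}\le C_qN^{\bar\omega/2}.\tag{11}$$
The vectors $W_A$ are conditionally independent across teams.

**The fallback is rare.** By (5), $MW_A=0$ and $W_A\ge0$ on unused pairs. A negative entry in step 5 therefore requires either $n_A(x)<|A|/C$ for some $x$, or $|W_A|>\sqrt N/C^2$, for a sufficiently large constant $C$.

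Assumption 1 and Hoeffding's inequality bound the first event. Markov's inequality and (11), with $q$ large, bound the second. Both probabilities are smaller than every power of $1/N$.

**The aggregate action.** Let $I_A$ indicate that team $A$ falls back. Since $z_t^N=N^{-1}\sum_AY_A$,
$$\zeta_t^N=\Pi_t(T\zeta_{t-1}^N+G_t^N)+w_t(G^N)+\Delta_1+\Delta_2-\Delta_3,$$
where
$$\Delta_1\triangleq\sum_A\frac{|A|}N\big(W_A-w_t(G^N)\big),\qquad\Delta_2\triangleq\frac1{\sqrt N}\sum_A(Y_A-y_A),\qquad\Delta_3\triangleq\sum_A\frac{|A|}N\,W_AI_A.$$

By (11) and conditional independence, $\mathbb E|\Delta_1|^2\le CN^{\eta-1+\bar\omega}\to0$. The rounding errors are conditionally independent, centered and bounded, so $\mathbb E|\Delta_2|^2\le CN^{-\eta}\to0$. The fallback bound, (11) and the Cauchy–Schwarz inequality give $\mathbb E|\Delta_3|\to0$. Comparing with (3) and using induction on $t$, we obtain
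$$\mathbb E|\zeta_t^N-\zeta_t(G^N)|\to0.$$

**The value.** By (6) and polynomial growth, the vectors $\zeta_t^N$ are uniformly integrable. In particular, $z^N\to z^*$ in probability. Lemma 3 then gives $\zeta_t^N\to\zeta_t(G)$ in distribution.

The functions $y\mapsto\sqrt N\,[R_t(z_t^*+y/\sqrt N)-R_t(z_t^*)]$ converge to $R_t'(z_t^*;y)$ uniformly on compact sets. At $y=\zeta_t^N$, their absolute values are at most $C|\zeta_t^N|$. Uniform integrability yields
$$\sqrt N\,\big(v_{\mathrm{MF}}-v(\pi)\big)\to J(\zeta)\le c(\alpha)+\epsilon.\qquad∎$$
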